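# Fractional knapsack with penalties in smoothed polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Fractional Knapsack Problem with Penalties, an item may be packed in part at the price of a penalty. Kovalev (4OR 20:209–216, 2022) shows that the problem is hard to approximate for arbitrary penalties, and gives a scheme polynomial in $1/\varepsilon$ for non-negative non-decreasing profit functions. It is proved here that, for a wide class of penalties, $\log(1/\varepsilon)$ replaces $1/\varepsilon$ once the full-size profits are slightly random.

Let these profits be independent, with densities on $[0,1]$ bounded by $\phi$. Let each penalty be lower semicontinuous, with values, slopes and total variation of the slope bounded by $V$, and with discontinuities spaced at least $1/V$ apart, counting from 0. Given the discontinuities and local bounds on the variation, a solution within $\varepsilon$ of the global optimum is found in expected time polynomial in the input length, $\phi$, $V$ and $\log(1/\varepsilon)$. Neither monotonicity nor concavity is needed, and piecewise linear instances are solved exactly. The same holds for any fixed number of constraints if the penalties are continuous. Unless $\mathcal{NP}=\mathcal{ZPP}$, the restrictions on the slope variation, the discontinuities and the number of constraints cannot be dropped. The main tool is an isolation theorem for continuous variables, which holds on every compact feasible set.

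**Keywords** Knapsack problem · Smoothed analysis · Global optimization · Isolation lemma · Branch-and-bound

**Mathematics Subject Classification** 90C26 · 90C60 · 68Q87

## 1 Introduction

Malaguti et al. (2019) and Kovalev (2022) consider the Fractional Knapsack Problem with Penalties (FKPP), which is stated here with $m\ge1$ capacity constraints. Packing a part $x_j\in[0,1]$ of item $j\in N=\{1,\dots,n\}$ earns

$$F_j(x_j)=p_jx_j-f_j(x_j),$$

where $p_j$ is the full-size profit and $f_j$ is a non-negative penalty function with $f_j(0)=f_j(1)=0$. The problem is

$$\max_x\ F(x)=\sum_{j\in N}F_j(x_j),\ \text{ subject to}$$
$$\sum_{j\in N}w_{ij}x_j\le W_i,\quad i=1,\dots,m,$$
$$0\le x_j\le1,\quad j\in N,$$

with non-negative rational weights and capacities. The original problem has $m=1$, and the index $i$ is then omitted.

Denote the optimal value by $F^*$. A feasible solution $x$ is called *$\varepsilon$-optimal* if $F(x)\ge F^*-\varepsilon$. If a bound $0<L\le F^*$ is known in advance, an $\varepsilon L$-optimal solution is a $(1-\varepsilon)$-approximation. Optimal solutions can be irrational, so the natural meaning of solving FKPP in polynomial time is a running time polynomial in $\log(1/\varepsilon)$. Such a time is attainable for concave profit functions (Hochbaum 1995). In general it would imply $\mathcal P=\mathcal{NP}$, because large constant penalties turn FKPP into the 0-1 knapsack problem. The question addressed here is whether this hardness survives a small perturbation of the profits.

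The smoothed model of Beier and Vöcking (2004, 2006), a variant of that of Spielman and Teng (2004), is used. An adversary fixes the weights, capacities and penalties. For each item, the adversary also selects a probability density on $[0,1]$ bounded by a given integer $\phi$, and the profits $p_j$ are drawn independently from these densities. For example, each $p_j$ can be uniform on an interval of length $1/\phi$ chosen by the adversary. An algorithm reads as many binary digits of the profits as it needs, and it may be randomized. It is called *smoothed polynomial* if, for $0<\varepsilon<1$, it always returns an $\varepsilon$-optimal solution and its expected running time is polynomial in the input length, $\phi$ and $\log(1/\varepsilon)$.

Let $V\ge1$ be an integer. A function $f$ on $[0,1]$ is called *$V$-regular* if it is lower semicontinuous, $|f|\le V$, and there are a finite set $B\subset[0,1]$ of rational *jump points* and a non-decreasing function $v:[0,1]\to[0,V]$ such that:

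- **(R1)** distinct points of $B\cup\{0\}$ are at least $1/V$ apart;
- **(R2)** on every interval $[a,b]\subseteq[0,1]\setminus B$, the difference quotients of $f$ are at most $V$ in absolute value, and any two of them differ by at most $v(b)-v(a)$.

Fixed charges are regular with $B=\{0,1\}$. Lower semicontinuous piecewise polynomials with rational breakpoints are also regular for a suitable $V$: one can take $v(x)$ equal to $x\sup|f''|$ plus the absolute slope changes at the kinks in $[0,x]$. Throughout, the values $f_j(x)$ at rational points are rational and polynomially computable. For regular penalties, the same is assumed of $v_j(x)$, and $V$ and the sets $B_j$ are given.

For $m=1$ and non-negative non-decreasing profit functions, Malaguti et al. (2019) and Kovalev (2022) develop approximation schemes with running times $O(n^4/\varepsilon^2)$ and $O(n^3\log n+n^3/\varepsilon^2)$, respectively. The much faster schemes for the 0-1 problem (Chen et al. 2024, 2026; Mao 2024) necessarily remain polynomial in $1/\varepsilon$. Branch-and-bound methods for separable non-concave problems go back to Falk and Soland (1969). Udell and Boyd (2014) report that such a method is often fast despite its exponential worst case.

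Beier and Vöcking (2004) prove that the perturbed 0-1 knapsack problem is solvable in expected polynomial time. This also handles concave penalties with $m=1$, because at most one item then has to be split. For other penalties, an optimal solution may split every item. The general theory of Beier and Vöcking (2006), Röglin and Vöcking (2007) and Röglin and Teng (2009) concerns binary variables, or integer variables of polynomial range. Applying it to a discretization of FKPP brings back a power of $1/\varepsilon$.

Other publications on perturbed non-linear problems include Kelner and Nikolova (2007), on low-rank quasi-concave minimization over integer polytopes, Drusvyatskiy et al. (2016), on qualitative properties of generic minimizers, and Cortild and Cartis (2026), on the smoothed complexity of iterative methods.

Section 2 identifies four cases in which perturbation does not help. Section 3 contains the isolation theorem. In Section 4, it is used to show that a branch-and-bound algorithm keeps fewer than three boxes on average, however small $\varepsilon$ is. Section 5 gives the main result, Theorem 4: FKPP with $V$-regular penalties is solved in expected time polynomial in the input length, $\phi$, $V$ and $\log(1/\varepsilon)$, provided that $m=1$, or that $m$ is fixed and there are no jump points.

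## 2 Intractable cases

Part (a) below adapts the encoding of Partition in the digits of a variable, due to Cheng and Kovalyov (2002) and Kovalev (2022). Part (c) is the classical argument for the two-dimensional knapsack problem, see Magazine and Chern (1984).

**Theorem 1** *Unless $\mathcal{NP}=\mathcal{ZPP}$, FKPP has no smoothed polynomial algorithm in any of the following cases.*

*(a) $m=1$, $n=2$, the profit functions are non-negative and non-decreasing, and $|f_j'(x)-f_j'(y)|\le|x-y|^\alpha$ on $(0,1)$, for any fixed $0<\alpha<1$.*

*(b) $m=1$, and the penalties are piecewise constant, have three jump points, and meet all requirements of 1-regularity except (R1).*

*(c) $m=2$ and $f_j=1$ on $(0,1)$, $j\in N$.*

*(d) $m$ is part of the input and $f_j(x)=x(1-x)$, $j\in N$.*

**Proof** In each case, an NP-complete problem is transformed so that, for a yes-instance and any realization of the profits, every $\varepsilon$-optimal solution yields a certificate. The profits are uniform on dyadic intervals, so their digits can be generated on demand. Running a smoothed polynomial algorithm and checking the certificate then decides the problem without error in expected polynomial time.

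Cases (a)–(c) use Partition (Garey and Johnson 1979): given positive integers $a_1,\dots,a_k$ with sum $2A$, decide whether $a(S)=\sum_{j\in S}a_j$ equals $A$ for some set $S$.

(a) Put $s=2^{-(2k+7)\lceil1/(1-\alpha)\rceil}$, $H=4^ks^2$ and $\varepsilon=H/2$. Write $x/s=z+u$ with integer $z$ and $0\le u<1$. Let $\beta(x)=16u^2(1-u)^2$ if $x\ge1/16$ and the last $k$ binary digits of $z$ describe a solution of Partition. Let $\beta(x)=0$ otherwise. Set

$$f_1(x)=x^2/4-H\beta(x)\ \text{ on }(0,1),\qquad f_2=0,\qquad w_1=w_2=2,\qquad W=1.$$

Let $p_1$ be uniform on $[15/16,1]$ and $p_2$ on $[13/16,7/8]$. Since $H\le2^{-10}$, the penalty $f_1$ is non-negative.

The function $H\beta'$ is $2^{2k+5}$-Lipschitz and vanishes at the multiples of $s$. Hence,

$$|H\beta'(x)-H\beta'(y)|\le2^{2k+5}\min\{|x-y|,s\}\le|x-y|^\alpha/4.$$

This gives the required condition on $f_1'$. It also gives $|f_1'|\le3/4$, so $F_1$ is non-negative and non-decreasing.

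Put $y=2(p_1-p_2)\in[1/8,3/8]$ and $C=p_2/2+y^2/4$. Every feasible solution satisfies

$$F(x)\le C-(x_1-y)^2/4+H\beta(x_1),$$

with equality if the knapsack is full. For a yes-instance, $\beta=1$ at some point within $2^ks$ of $y$, and therefore $F^*\ge C+3H/4$. An $\varepsilon$-optimal solution then has $\beta(x_1)>0$, and the digits of $x_1$ solve Partition.

In the remaining cases, each $p_j$ is uniform on $[1-1/\phi,1]$, where $\phi$ is the least power of two that is at least $8k$.

(b) Put $\varepsilon=1/(32A)$, $\theta=\varepsilon/k$, $w_j=a_j$ and $W=(2-\theta)A$. Let $f_j(1-\theta)=a_j/(8A)$, and let $f_j=1$ elsewhere on $(0,1)$. Call $\sum_jp_j-F(x)$ the loss of $x$.

If some $x_j\notin\{1-\theta,1\}$, the loss is at least $7/8$. Otherwise, let $S=\{j\mid x_j=1-\theta\}$. Feasibility then means $a(S)\ge A$, and the loss lies between $a(S)/(8A)$ and $a(S)/(8A)+\varepsilon$. For a yes-instance, an $\varepsilon$-optimal solution has loss at most $1/8+2\varepsilon<(A+1)/(8A)$. Hence, $a(S)=A$.

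(c) Partition remains NP-complete with the requirement $|S|=k/2$. Use the constraints $\sum_ja_jx_j\le A$ and $\sum_j(2A-a_j)x_j\le(k-1)A$, and put $\varepsilon=1/8$. For a yes-instance, an $\varepsilon$-optimal solution has value above $k/2-1$. Split items have negative profit, so at least $k/2$ items are packed whole. Adding the two constraints shows that there are exactly $k/2$ such items and that they make both constraints tight.

(d) Given a 3-SAT formula with $k$ variables, introduce an item for each literal. The parts of two opposite literals must sum to at most 1. For each clause, the parts of the negations of its three literals must sum to at most 2. Put $\varepsilon=1/8$.

For a satisfiable formula, an $\varepsilon$-optimal solution has value at least $k-1/4$. Since $F_j(x)\le x^2$, the profit of a pair of opposite literals is at most the larger of their parts. Thus, one literal of each pair has a part of at least $3/4$. Making these literals true satisfies every clause, because $9/4>2$. □

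The penalties in case (a) are $2^{2k+6}$-regular. Therefore, under the same assumption, the polynomial dependence on $V$ in Theorem 4 cannot be reduced to a polynomial dependence on $\log V$.

## 3 Near-optimal solutions: isolation

This section and the next one do not use the knapsack structure. Let $X\subseteq[0,1]^n$ be a non-empty compact set, and let $g:X\to\mathbb R$ be upper semicontinuous. Both are fixed before $p$ is drawn. The problem is to maximize $F(x)=p\cdot x+g(x)$ over $X$.

For binary variables, a random linear term separates the best solution from the second best (Mulmuley et al. 1987; Beier and Vöcking 2006). For continuous variables, there is no second best solution. Instead, the grid cells that contain near-optimal solutions will be counted.

A finite set $Z_j\subset\mathbb R$ cuts the line into $|Z_j|+1$ closed intervals. Products of such intervals over $j\in N$ are called *cells*. A *gap* of a finite set $D\subset\mathbb R$ is a closed interval $c$ between two consecutive points of $D$. Its length is $|c|$, and

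$$S(D)=\sum_{c\text{ a gap of }D}\frac1{|c|}.$$

For $J\subseteq N$, write $Z_J=\prod_{j\in J}Z_j$ and $D_J=\prod_{j\in J}D_j$. Denote by $K_J$ the projection of a set $K\subseteq\mathbb R^n$ onto the coordinates in $J$. An empty product is a single point.

Part (ii) of the next lemma is a Sauer–Shelah type inequality. Counting by boxes contained in coordinate projections follows Rudelson and Vershynin (2006).

**Lemma 1** *Let $K\subseteq\mathbb R^n$ be convex, and let $Z_j$ and $D_j$, $j\in N$, be finite subsets of $\mathbb R$.*

*(i) The number of cells that meet $K$ is at most $\sum_{J\subseteq N}|Z_J\cap K_J|$.*

*(ii) $|D_N\cap K|\le\sum_{J\subseteq N}\nu(K_J)$, where $\nu(K_J)$ is the number of products $\prod_{j\in J}c_j$ contained in $K_J$, with $c_j$ a gap of $D_j$.*

**Proof** (i) Use induction on $\sum_j|Z_j|$. The claim is clear if all the sets $Z_j$ are empty.

Insert a new point $z$ into $Z_j$, and regard $K'=K\cap\{x\mid x_j=z\}$ as a convex set in the other coordinates. The insertion splits some cells in two. By convexity, both parts of a cell meet $K$ only if the cell meets $K'$. By the induction hypothesis, the number of cells meeting $K$ grows by at most $\sum_{J\not\ni j}|Z_J\cap K'_J|$. The claimed bound grows by exactly this amount.

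(ii) Use induction on $n$, the case $n=0$ being trivial. Put $K^0=K_{N\setminus\{n\}}$. For each gap $c$ of $D_n$, define the convex set $K^c=\{y\mid\{y\}\times c\subseteq K\}$.

Fix $y\in D_{N\setminus\{n\}}$. The points $z\in D_n$ with $(y,z)\in K$ are consecutive. If there are any, then $y\in K^0$, and their number is one more than the number of gaps $c$ with $y\in K^c$. Thus,

$$|D_N\cap K|\le|D_{N\setminus\{n\}}\cap K^0|+\sum_c|D_{N\setminus\{n\}}\cap K^c|.$$

Apply the induction hypothesis to every term. The first term accounts for the sets $J$ without $n$. The other terms account for the sets containing $n$, because $Q\subseteq K^c_J$ implies $Q\times c\subseteq K_{J\cup\{n\}}$. □

**Theorem 2** *Let $p_1,\dots,p_n$ be independent with densities bounded by $\phi$. For each $j$, let a fixed finite set $D_j\subset\mathbb R$ be partitioned into $q$ possibly empty parts. Let $Z_j$ be one of these parts, chosen uniformly and independently of $p$ and of the other choices. For every $\delta>0$, the expected number of cells that contain a $\delta$-optimal solution is at most*

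$$\prod_{j\in N}\left(1+\frac{1+2\phi\delta S(D_j)}{q}\right).$$

**Proof** Let $K$ be the convex hull of the $\delta$-optimal solutions. It is first shown that every product of gaps $Q=\prod_{j\in J}c_j$ satisfies

$$\Pr[Q\subseteq K_J]\le\prod_{j\in J}\frac{2\phi\delta}{|c_j|}.\tag{1}$$

Fix the profits $p_i$, $i\notin J$. For $y\in\mathbb R^J$, define

$$G(y)=\sup\ \sum_l\lambda_l\Big(g(x^l)+\sum_{i\notin J}p_ix^l_i\Big).$$

The supremum is over all finite convex combinations $\sum_l\lambda_lx^l$ of points of $X$ whose projection onto $J$ is $y$. The function $G$ does not depend on $p_j$, $j\in J$.

No combination has average objective value above $F^*$. A point of $K_J$ is the projection of a combination of $\delta$-optimal solutions. Hence,

$$F^*-\delta\le G(y)+\sum_{j\in J}p_jy_j\le F^*,\qquad y\in K_J.\tag{2}$$

Let $y$ be the lowest corner of $Q$, and let $y^j$ be the adjacent corner in direction $j$. If $Q\subseteq K_J$, then $G$ is finite at these corners, and (2) gives

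$$\big|\,G(y^j)-G(y)+p_j|c_j|\,\big|\le\delta,\qquad j\in J.$$

Each $p_j$, $j\in J$, is thereby confined to an interval of length $2\delta/|c_j|$ that is determined by the fixed profits alone. Independence yields (1).

Lemma 1(ii), applied to $K_J$, now gives

$$\mathbb E|D_J\cap K_J|\le\sum_{J'\subseteq J}\ \prod_{j\in J'}2\phi\delta S(D_j)=\prod_{j\in J}\big(1+2\phi\delta S(D_j)\big).$$

Each point of $D_J$ belongs to $Z_J$ with probability $q^{-|J|}$, independently of $K$. By Lemma 1(i), the expected number of cells meeting $K$ is at most

$$\sum_{J\subseteq N}\ \prod_{j\in J}\frac{1+2\phi\delta S(D_j)}q,$$

which is the stated product. □

The random choice of the sets $Z_j$ is needed. If they are fixed, the set $X$ can force the optimum to lie at a common corner of $2^n$ cells.

## 4 Arbitrary feasible sets: branch-and-bound

Boxes tend to accumulate around an optimal solution in continuous branch-and-bound, which is known as the cluster problem (Du and Kearfott 1994). Theorem 2 is now used to prevent this.

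For each $j$, let $\mu_j$ be a non-negative function of closed intervals that is monotone under inclusion and does not depend on $p$. Assume that its sum over any family of non-degenerate intervals with disjoint interiors is at most $M$, where $M\ge1$. The *size* of an interval $I$ in coordinate $j$ is $|I|\mu_j(I)$. In the applications, it measures how far the objective is from being linear on $I$. A box is *$\gamma$-small* if all its sides have size at most $\gamma$.

A *box procedure* receives numbers $\gamma,\delta>0$ and a $\gamma$-small box $Q$. It returns either nothing or a point $x^Q\in X\cap Q$. If $Q$ contains an optimal solution, it must return a $\delta$-optimal solution.

**Algorithm BB.** Put

$$q=2n+1,\qquad T=\Big\lceil\log_2\frac1\varepsilon\Big\rceil,\qquad\gamma_t=\frac{2M}{2^t},\qquad\delta_t=\frac1{16\phi q^2t2^t}.$$

Choose $k_1,\dots,k_n\in\{0,\dots,q-1\}$ uniformly and independently. Start with a list consisting of the box $\prod_j[-k_j/q,\,2-k_j/q]$. For $t=1,\dots,T$ and, within each $t$, for $j=1,\dots,n$, perform the following round.

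1. Bisect the $j$-th side of every listed box in which this side has size above $\gamma_t$, and replace the box by its two halves.
2. Apply the box procedure with $\gamma_{t-1}$ and $\delta_t$ to every listed box. Delete the boxes for which nothing is returned.
3. Round the profits down by at most $\delta_t/n$ to rational numbers, and let $\tilde F$ be the resulting objective. Delete every box $Q$ with $\tilde F(x^Q)<\max_{Q'}\tilde F(x^{Q'})-2\delta_t$.

Finally, output $x^Q$ for any remaining box $Q$.

Shifts of a dyadic grid by fractions with an odd denominator are a known device in computational geometry, see Chan (1998).

**Theorem 3** *Algorithm BB always returns an $\varepsilon$-optimal solution. If the profits are independent with densities bounded by $\phi$, the expected length of the list after each round is less than 3. The box procedure is then called at most $6nT$ times in expectation, always with $\gamma/\delta\le64M\phi q^2T$.*

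**Proof** The initial box is $\gamma_0$-small, and bisection at least halves the size of an interval. Hence, the boxes are $\gamma_{t-1}$-small during the rounds with index $t$, and $\gamma_t$-small after them. The ratio $\gamma_{t-1}/\delta_t$ equals $64M\phi q^2t$.

In Step 3, $F-\delta_t\le\tilde F\le F$ on $X$. A box containing an optimal solution has $\tilde F(x^Q)\ge F^*-2\delta_t$, so it is not deleted. Thus, every optimal solution always lies in a listed box. It follows that $x^Q$ is $4\delta_t$-optimal for every box that survives the round. Since $4\delta_T\le\varepsilon$, the output is correct.

It remains to count the boxes. A *$k$-interval of depth $d$* is obtained from $[-k/q,2-k/q]$ by $d$ bisections. Let $Z_i(k,t)$ be the set of midpoints of the $k$-intervals whose size in coordinate $i$ exceeds $\gamma_t$. Each midpoint equals $-k/q$ plus a dyadic rational. Since $q$ is odd, the sets $Z_i(k,t)$, $k=0,\dots,q-1$, are disjoint. Denote their union by $D_i(t)$.

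For $z\in D_i(t)$, let $d(z)$ be the depth of the interval $I$ whose midpoint is $z$. This interval has length $2^{1-d(z)}$ and size above $\gamma_t$, so

$$2^{d(z)}<2^t\mu_i(I)/M.$$

In particular, $d(z)<t$. Intervals with the same $k$ and the same depth have disjoint interiors. Summing over the $q$ shifts and the $t$ depths gives $\sum_z2^{d(z)}\le qt2^t$.

The point $z$ is an integer multiple of $2^{-d(z)}/q$. Therefore, a gap with ends $z$ and $z'$ has reciprocal length at most $q(2^{d(z)}+2^{d(z')})$. Every point is an end of at most two gaps, and so

$$S(D_i(t))\le2q^2t2^t.\tag{3}$$

Consider the end of round $(t,j)$. Put $t_i=t$ for $i\le j$ and $t_i=t-1$ for $i>j$. The $i$-th side of a listed box is a $k_i$-interval of size at most $\gamma_{t_i}$. All $k_i$-intervals properly containing it have size above $\gamma_{t_i}$, because they were bisected. This side is therefore one of the pieces into which $Z_i(k_i,t_i)$ cuts the initial interval.

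Thus, the listed boxes lie in distinct cells defined by the sets $Z_i(k_i,t_i)$, and each of them contains a $4\delta_t$-optimal solution. By (3), $8\phi\delta_tS(D_i(t_i))\le1$. Theorem 2 bounds the expected number of boxes by $(1+2/q)^n<e<3$. Each of the $nT$ rounds makes at most two calls for every box with which it starts. □

Consequently, a box procedure polynomial in $\gamma/\delta$ gives an expected running time polynomial in $\log(1/\varepsilon)$, whatever the degree of the polynomial. A first example is a problem that is NP-hard already for $r=1$ (Pardalos and Vavasis 1991). Its box procedure uses the grid idea of Vavasis (1992).

**Corollary 1** *Let $r$ be fixed, and let $X\subseteq[0,1]^n$ be a non-empty polytope given by rational inequalities. Let $g(x)=g_0(x)+\sum_{i=1}^r(a_i\cdot x)^2$ have rational data, with $g_0$ concave quadratic and $\|a_i\|_1\le V$. In the smoothed model, an $\varepsilon$-optimal solution can be found in expected time polynomial in the input length, $\phi$, $V$ and $\log(1/\varepsilon)$.*

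**Proof** Take $\mu_j(I)=|I\cap[0,1]|$ and $M=1$. On the feasible part of a $\gamma$-small box, $a_i\cdot x$ ranges over an interval of length at most $V\sqrt\gamma$. Place in it a rational grid of mesh at most $\sqrt{\delta/(2r)}$.

For every choice of grid points $s_1,\dots,s_r$, replace $(a_i\cdot x)^2$ by the lower bound $2s_i\,a_i\cdot x-s_i^2$, whose error is $(a_i\cdot x-s_i)^2$. Round the profits down by at most $\delta/(2n)$, and solve the resulting concave quadratic program over $X\cap Q$ in polynomial time (Kozlov et al. 1980). The best of these solutions is within $\delta$ of the maximum over $X\cap Q$. Theorem 3 applies. □

## 5 Regular penalty functions: expected polynomial time

Consider FKPP with $V$-regular penalties. The objective is upper semicontinuous, so an optimal solution exists. Extend $v_j$ by $v_j(0)$ to the left of 0 and by $v_j(1)$ to the right of 1. Define

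$$\mu_j([a,b])=v_j(b)-v_j(a)+V\,|B_j\cap[a,b]|.$$

By (R1), $|B_j|\le V+1$, so $M=5V^2$ is admissible.

A box procedure polynomial in $\gamma/\delta$ is required. Scaling and rounding of the profits does not suffice, because the linear part of the objective can vary by much more than $\gamma$ on a $\gamma$-small box. This part will be moved into the constraints. The first lemma treats the resulting problem.

**Lemma 2** *Let $P\ne\emptyset$ consist of the points of $[0,1]^d$ that satisfy $r$ rational linear equations, with $r$ fixed. Let $h_1,\dots,h_d$ be polynomially computable $\Lambda$-Lipschitz functions. A point of $P$ that maximizes $\sum_jh_j(u_j)$ to within $\delta$ can be found in time polynomial in the input length and $\Lambda/\delta$.*

**Proof** Minimize and maximize each variable over $P$ by linear programming. Eliminate the variables that are constant, and rescale the others so that each ranges over the whole of $[0,1]$. The Lipschitz constants do not increase. Keep the notation $d$ for the number of remaining variables, and assume $d\ge1$. The average $u^0$ of their $2d$ minimizers and maximizers lies in $P$, and all its coordinates are in $[\frac1{2d},1-\frac1{2d}]$.

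Delete redundant equations, and find by enumeration a basis with the largest absolute determinant. By Cramer's rule, the vector of basic variables equals $b-\sum_ja_ju_j$, where the sum is over the non-basic variables and $\|a_j\|_\infty\le1$.

Put $\eta=\min\{1,\delta/(2d\Lambda)\}$ and $R=\lceil4d^2/\eta\rceil$. A dynamic program assigns values from $\{0,1/R,\dots,1\}$ to the non-basic variables, one at a time. The state of a partial assignment is $\sum_j\lfloor Ra_ju_j\rfloor$, with rounding in each coordinate. There are at most $(2dR+1)^r$ states at each stage, and an assignment of maximum value is stored for each of them. Every final assignment is completed by the exact values of the basic variables. The best completion that lies in $P$ is returned.

Let $u^*$ be optimal, and put $u'=(1-\eta)u^*+\eta u^0$. Every coordinate of $u'$ is at distance at least $\eta/(2d)$ from 0 and from 1. Round its non-basic coordinates down to multiples of $1/R$. The stored assignment with the same state has at least the same non-basic value.

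The basic coordinates of this stored assignment differ from those of $u'$ by at most $d/R$ because of the rounding, and by at most another $d/R$ because of the replacement within a state. Since $2d/R\le\eta/(2d)$, the completion lies in $P$. Its value is below the optimum by at most $d\Lambda(\eta+2d/R)\le\delta$. □

**Lemma 3** *Let $m$ be fixed and the profits rational. Let $Q\subseteq[0,1]^n$ be a $\gamma$-small box whose $j$-th side is disjoint from $B_j$, $j\in N$. For any rational capacities, it is possible, in time polynomial in the input length and $\gamma/\delta$, either to establish that $Q$ has no feasible point or to find a feasible point of $Q$ within $\delta$ of the best one.*

**Proof** Feasibility is decided by linear programming. For the side $[a_j,b_j]$, substitute $x_j=a_j+(b_j-a_j)u_j$ and write

$$F_j(x_j)=F_j(a_j)+c_ju_j+h_j(u_j),\qquad c_j=F_j(b_j)-F_j(a_j).$$

By (R2), $h_j$ is Lipschitz with constant $(b_j-a_j)(v_j(b_j)-v_j(a_j))\le\gamma$.

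Compute the maximum $C$ of $\sum_jc_ju_j$ over the feasible points. Since $\sum_jh_j$ varies by at most $n\gamma$, every best feasible point of $Q$ satisfies

$$\sum_jc_ju_j=C-n\gamma u_0\quad\text{for some }u_0\in[0,1].$$

Add this equation, and use it to replace $\sum_jc_ju_j$ in the objective. Turn the capacity constraints into equations by slack variables scaled to $[0,1]$. Lemma 2 applies with $r=m+1$ and $\Lambda=n\gamma$. □

If there are no jump points, a box procedure follows at once. Intersect the box with $[0,1]^n$, round the profits down by at most $\delta/(2n)$, and apply Lemma 3 with $\delta/2$. Jump points need an additional argument, because a jump can be much larger than $\gamma$.

**Lemma 4** *For $m=1$ and $V$-regular penalties, there is a box procedure with running time polynomial in the input length, $V$ and $\gamma/\delta$.*

**Proof** Intersect the box with $[0,1]^n$, and return nothing if the intersection is empty. Denote its sides by $I_j$, and put $J=\{j\mid I_j\cap B_j\ne\emptyset\}$. The case $J=\emptyset$ is treated as above. For $j\in J$, the length of $I_j$ is at most $\ell=\gamma/V$. Note that $F_j$ is $2V$-Lipschitz on intervals without jump points.

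Suppose that the box contains an optimal solution $x^*$. Call $j\in J$ *deficient* if

$$F_j(x_j^*)<\max_{x\in I_j}F_j(x)-9V\gamma.$$

It is claimed that at most one item is deficient. If $\ell\ge1/(3V)$, then $9V\gamma\ge3V$. Since $F_j$ varies by at most $2V+1$, no item is deficient.

Let $\ell<1/(3V)$. Then each $I_j$, $j\in J$, contains exactly one jump point $z_j$. Upper semicontinuity gives $F_j(z_j)\ge\max_{I_j}F_j-2V\ell$. For a deficient item,

$$F_j(z_j)-F_j(x_j^*)>9V^2\ell-2V\ell>2V\ell.\tag{4}$$

Hence $x_j^*<z_j$, because otherwise decreasing $x_j^*$ to $z_j$ would improve $x^*$.

Assume that two items $i$ and $j$ are deficient, with $w_i\le w_j$. Increase $x_i^*$ to $z_i$ and decrease $x_j^*$ by $\ell$. The total weight does not grow. By (R1), the interval $[x_j^*-\ell,x_j^*]\subset(z_j-1/V,z_j)$ lies in $[0,1]$ and contains no jump point of $f_j$. Item $j$ therefore loses at most $2V\ell$, and item $i$ gains more by (4). The new solution may lie outside the box, but it is feasible and better than the global optimum $x^*$. This contradiction proves the claim.

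The procedure is now described. Put $\rho=\delta/(4n)$. Round the profits down by at most $\rho$, and denote the resulting profit functions by $\tilde F_j$. For $j\in J$, let $Y_j$ consist of the jump points in $I_j$ and of the grid in $I_j$ that starts at its left end and has step $\rho/(2V)$. Then $|Y_j|\le2\gamma/\rho+V+2$.

Define $\pi_j(y)=\lfloor\tilde F_j(y)/\rho\rfloor$. Call $y\in Y_j$ *good* if

$$\pi_j(y)\ge\max_{Y_j}\pi_j-9V\gamma/\rho-3.$$

Enumerate one item $e\in J$ and its value in $Y_e$, and restrict the other items of $J$ to good values. The sum $\sum_{j\in J}\pi_j$ then takes at most $n(9V\gamma/\rho+3)+1$ values. The standard profit-based dynamic program finds an assignment of minimum weight for each attainable value. Complete every such assignment by applying Lemma 3 to the items outside $J$, with the residual capacity and accuracy $\delta/4$. Return the feasible completion with the largest value of $\sum_j\tilde F_j$, if there is one.

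To verify the guarantee, round $x_j^*$, $j\in J$, down to the nearest point $y_j\in Y_j$. The interval $(y_j,x_j^*]$ contains no jump point. The Lipschitz bound and upper semicontinuity give $F_j(y_j)\ge F_j(x_j^*)-\rho$, and hence

$$\rho\,\pi_j(y_j)\ge F_j(x_j^*)-3\rho.$$

In particular, $y_j$ is good unless $j$ is deficient. By the claim, some stored assignment has rounded profit $\sum_{j\in J}\pi_j(y_j)$ and weight at most $\sum_{j\in J}w_jx_j^*$. The remaining coordinates of $x^*$ fit into its residual capacity. Its completion therefore has $\sum_j\tilde F_j\ge F^*-3n\rho-\delta/4=F^*-\delta$. Since $F_j\ge\tilde F_j$, the returned solution is $\delta$-optimal. □

The box endpoints and accuracies used by Algorithm BB have polynomial encoding length. By Theorem 3, the ratio $\gamma/\delta$ is always $O(V^2\phi n^2T)$. Thus, every call takes polynomial time in the worst case, and the expected number of calls is at most $6nT$. The remaining work is polynomial per call. This proves the main result.

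**Theorem 4** *Let the penalties of FKPP be $V$-regular, and let the profits be independent with densities on $[0,1]$ bounded by $\phi$. Suppose that $m=1$, or that $m$ is fixed and there are no jump points. Then Algorithm BB always returns an $\varepsilon$-optimal solution, and its expected running time is polynomial in the input length, $\phi$, $V$ and $\log(1/\varepsilon)$.*

**Remark 1** The relations $f_j\ge0$ and $f_j(0)=f_j(1)=0$ are not used in this section. Theorem 4 therefore holds for any objective $\sum_j(p_jx_j-f_j(x_j))$ with $V$-regular functions $f_j$. If there are no jump points, the $m$ constraints may be any feasible system of rational linear inequalities.

For piecewise linear penalties, the error can be removed. The case $f_j=1$ on $(0,1)$ recovers the expected polynomial solvability of the 0-1 knapsack problem proved by Beier and Vöcking (2004).

**Corollary 2** *Under the assumptions of Theorem 4, let the penalties be piecewise linear and given explicitly by rational data. Then an exact optimal solution can be found in expected time polynomial in the input length, $\phi$ and $V$.*

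**Proof** Take an optimal solution. Fix its coordinates that lie at breakpoints, including 0 and 1, and restrict every other coordinate to the closure of its linear piece. An optimal vertex of the resulting linear program is optimal for FKPP, by upper semicontinuity. Hence, some optimal solution belongs to the set $\mathcal C$ of points of $[0,1]^n$ whose coordinates have denominators at most $\Delta$. Here $\Delta$ is the usual bound for vertices of linear programs. It does not depend on $p$, and $\log\Delta$ is polynomial in the input length.

Add $|I\cap[0,1]|$ to $\mu_j(I)$ and increase $M$ by one. The box procedures remain valid. Run Algorithm BB with the least $T$ such that $\gamma_T<\Delta^{-4}$. Within the unit cube, all sides of the remaining boxes are shorter than $\Delta^{-2}$. Each box therefore contains at most one point of $\mathcal C$, which is found by continued fractions. Keep the distinct feasible points. Their expected number is less than 3, and one of them is optimal.

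Compare these points using $b=1,2,\dots$ digits of the profits, until one is certified to be the best. Two distinct points of $\mathcal C$ differ by at least $\Delta^{-2}$ in some coordinate. Their values are thus within $2n2^{-b}$ of each other with probability at most $4n\phi\Delta^22^{-b}$. The probability that $b$ digits do not suffice is at most $|\mathcal C|^2$ times this number.

Put $b_0=\lceil\log_2(4n\phi\Delta^2|\mathcal C|^3)\rceil$, which is polynomial. The comparisons with $b\le b_0$ take expected polynomial time. For $b>b_0$, at most $|\mathcal C|$ points are compared, so the expected number of evaluations with $b$ digits is at most $2^{b_0-b+1}$. These evaluations also take expected polynomial time in total. □
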